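# Numerical ranks that are well-determined under every scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated singular value decomposition is a reliable regularization method when the relative gap $\omega_k=\sigma_{k+1}/\sigma_k$ is small, but this gap depends on the units of the unknowns and of the equations. We determine its supremum over all diagonal scalings, for every real matrix and every $k$. For column scalings the supremum is $\tan(\theta/2)$, where $\theta$ is the largest angle between the spans of two sets of $k$ independent columns that differ in one column. The only exception is an explicit sign obstruction, in whose presence the supremum is 1. For row and column scalings the supremum is given by a single formula in the $k\times k$ minors. This formula extends the Birkhoff–Hopf bound for the first singular value gap of a positive matrix to all gaps of all real matrices, and it replaces the bound obtained from compound matrices by the exact value.

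**Key words:** numerical rank, diagonal scaling, truncated singular value decomposition, Birkhoff–Hopf theorem, total positivity.

## 1. Introduction

Consider the least squares problem

$$\min\|b-Ax\|,\qquad A\in\mathbb R^{m\times n}, \tag{1}$$

where $\|\cdot\|$ is the 2-norm and $A$ is ill-conditioned. Hansen [7] compared two ways of stabilizing (1): the truncated singular value decomposition (TSVD) with $k$ terms, and regularization in standard form. His analysis is governed by the relative gap $\omega_k=\sigma_{k+1}/\sigma_k$. When $\omega_k$ is small, $A$ has a *well-determined numerical rank* $k$, and the two methods nearly agree.

Section 4 of [7] warns that this classification presupposes a proper scaling of $A$, and suggests equilibration. In many problems, however, no scaling is singled out: the unknowns have unrelated units, the observation weights are uncertain, or the weights come from an arbitrary quadrature rule. We therefore ask: *which gaps belong to the matrix itself, and how large can $\omega_k$ be made by scaling?*

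The closest earlier result concerns $k=1$. For a matrix with positive entries, the theorem of Birkhoff [3] and Hopf [8], applied to $A^TA$, gives

$$\omega_1\le\tanh(\Delta/4),\qquad \Delta=\max\log\frac{a_{ij}a_{i'j'}}{a_{ij'}a_{i'j}}, \tag{2}$$

and $\Delta$ is unchanged by scaling. If all $k\times k$ minors are positive, one can pass to the $k$th compound matrix. This device goes back to Gantmacher and Krein [5], and it yields a strict gap at $k$; see also [1]. Eveson [4] combined it with the Birkhoff–Hopf theorem to bound ratios of consecutive eigenvalues. For singular values it gives

$$\omega_k\le\tanh(\Delta_k^*/4), \tag{3}$$

where $\Delta_k^*$ is the quantity in (2) formed from *all* $k\times k$ minors. The bound (3) needs positivity and is in general not sharp. We shall see that only minors differing in a single row and a single column matter, and that $\Delta_k^*$ can be too large by a factor arbitrarily close to $k^2$.

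Other work on scaling addresses different quantities. Van der Sluis [15] showed that equilibration nearly minimizes the condition number, and Landy [12] studies the response of principal components to rescaling a variable. Our results are akin to those of Stewart [13] and Todd [14], who bounded weighted pseudoinverses uniformly in the weights.

Section 2 fixes the notation and treats extreme scalings. Section 3 gives the exact answer for column scaling, and Section 4 for row and column scaling. Section 5 draws the consequences for the TSVD and regularization. Section 6 evaluates the formula for matrices from integral equations. The proof of the theorem of Section 3, on which the other results rest, is in the Appendix.

## 2. Scaling and the relative gap

All matrices are real, and we do not assume $m\ge n$. For $k\ge1$ put $\omega_k(A)=\sigma_{k+1}/\sigma_k$ if $\operatorname{rank}A>k$, and $\omega_k(A)=0$ otherwise. The letter $D$ always denotes a diagonal matrix with positive diagonal entries $d_i$. The two quantities to be determined are

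$$\Omega_k^c(A)=\sup_D\omega_k(AD),\qquad \Omega_k(A)=\sup_{D_1,D_2}\omega_k(D_1AD_2). \tag{4}$$

For an index set $J$, the matrix $A_J$ consists of the columns of $A$ indexed by $J$. Two $k$-sets are *adjacent* if they have exactly $k-1$ elements in common.

Letting weights tend to zero shows that deleting columns cannot increase $\Omega_k^c$, and that deleting rows or columns cannot increase $\Omega_k$. Also, if $B$ has exactly $k+1$ columns and they are independent, then $(B^+)^TD^{-1}$ has the reciprocals of the singular values of $BD$. Hence

$$\Omega_k^c(B)=\Omega_1^c\big((B^+)^T\big),\qquad\text{and}\qquad \Omega_k(B)=\Omega_1(B^{-1})\ \text{ if $B$ is square.} \tag{5}$$

The next lemma describes scalings that separate the columns into a heavy and a light group.

**Lemma 2.1.** *Let $\operatorname{rank}A>k$, and partition the column indices into nonempty sets $S$ and $T$. Let $r=\operatorname{rank}A_S$, and let $P$ be the orthogonal projector onto the range of $A_S$. Along any sequence of scalings with $\min_Sd_i/\max_Td_i\to\infty$, the difference between $\omega_k(AD)$ and the following quantity tends to zero:*

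$$\omega_k(A_SD_S)\ \text{ if } r>k,\qquad 0\ \text{ if } r=k,\qquad \omega_{k-r}\big((I-P)A_TD_T\big)\ \text{ if } r<k .$$

*Proof.* The case $r=0$ is trivial. Otherwise let $M_1=A_SD_S^2A_S^T$, $M_2=A_TD_T^2A_T^T$ and $N=M_1+(I-P)M_2(I-P)$. Let $\delta^2$ be $\|M_2\|$ divided by the smallest nonzero eigenvalue of $M_1$, so that $\delta\to0$. For $z=x+y$ with $x=Pz$, we have $x^TM_2x\le\delta^2x^TM_1x$. The Cauchy–Schwarz inequality gives

$$|z^T(AD^2A^T-N)z|=|x^TM_2x+2x^TM_2y|\le(\delta^2+\delta)\,z^TNz .$$

So the ordered eigenvalues of $AD^2A^T$ and $N$ agree up to factors tending to 1. For $\delta<1$, the nonzero eigenvalues of $N$ are the $r$ nonzero eigenvalues of $M_1$, followed by those of $(I-P)M_2(I-P)$. Each of the latter is at most $\delta^2$ times each of the former. □

Taking $D_S=tI$ with $t\to\infty$, we obtain

$$\Omega^c_{k-r}\big((I-P)A_T\big)\le\Omega_k^c(A)\qquad(r<k). \tag{6}$$

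The case $r=k$ shows that scaling can always *create* an arbitrarily wide gap. By continuity, the values of $\omega_k$ under scaling therefore fill the interval between 0 and the supremum in (4), apart possibly from the endpoints.

## 3. Column scaling

Call a $k$-set $J$ *independent* if the columns of $A_J$ are independent. For two such sets define

$$\gamma(J,J')=\frac{\det(A_J^TA_{J'})}{\sqrt{\det(A_J^TA_J)\,\det(A_{J'}^TA_{J'})}} . \tag{7}$$

By the Cauchy–Binet formula, $\gamma(J,J')=\xi_J^T\xi_{J'}$, where $\xi_J$ is the normalized vector of $k\times k$ minors of $A_J$. If $J$ and $J'$ are adjacent, then $|\gamma(J,J')|$ is the cosine of the subspace angle between the ranges of $A_J$ and $A_{J'}$. Let $\theta_k\in[0,\pi/2]$ be the largest of these angles over all adjacent independent pairs, with $\theta_k=0$ if there is no such pair.

A *negative triangle* consists of three pairwise adjacent independent $k$-sets with

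$$\gamma(J_1,J_2)\,\gamma(J_2,J_3)\,\gamma(J_3,J_1)<0 .$$

Neither $\theta_k$ nor this condition depends on the order of the columns within a set.

**Theorem 3.1.** *For every real matrix $A$ and every $k\ge1$,*

$$\Omega_k^c(A)=\begin{cases}1&\text{if $A$ has a negative triangle,}\\ \tan(\theta_k/2)&\text{otherwise.}\end{cases} \tag{8}$$

*Proof.* See the Appendix.

No constant depending on $m$, $n$ or $k$ appears in (8). The worst case is already present in some $k+2$ or fewer columns, however many columns $A$ has. For wide gaps the sign condition can be ignored:

**Corollary 3.2.** *If $\theta_k<\pi/3$, then $\Omega_k^c(A)=\tan(\theta_k/2)$. In all cases,*

$$\tan(\theta_k/2)\le\Omega_k^c(A)\le\sqrt3\,\tan(\theta_k/2).$$

*Proof.* The Gram determinant of $\xi_{J_1},\xi_{J_2},\xi_{J_3}$ is $1-\sum\gamma^2+2\prod\gamma\ge0$. For a negative triangle with all $|\gamma|>\frac12$, it would be less than $1-\frac34-\frac14=0$. So a negative triangle forces $\theta_k\ge\pi/3$. □

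Three vectors in a plane at mutual angles of $120^\circ$, with $k=1$, show that $\pi/3$ and $\sqrt3$ cannot be improved.

Equilibration does not reveal whether a gap is intrinsic. For small $\epsilon>0$, both

$$[\,e_1,\ e_2,\ e_1+\epsilon e_3\,]\qquad\text{and}\qquad[\,e_1,\ e_2,\ e_1+e_2+\epsilon e_3\,]$$

have $\omega_2$ of order $\epsilon$ once their columns are normalized. For the first, $\theta_2=\pi/2$ and $\Omega_2^c=1$. For the second, $\cos\theta_2=1/(1+\epsilon^2)$ and $\Omega_2^c=\epsilon/\sqrt{2+\epsilon^2}$.

Formula (8) can be evaluated in polynomial time when $k$ or $n-k$ is fixed. In general, no efficient formula should be expected.

**Theorem 3.3.** *Fix $0<\delta<\frac12$. Given $k$ and a rational matrix $A$, it is NP-hard to distinguish $\Omega_k^c(A)\le\delta$ from $\Omega_k^c(A)\ge1-\delta$.*

*Proof.* It is NP-complete to decide whether an integer $k\times n$ matrix $C$ has a singular $k\times k$ submatrix [11]. We may assume $\operatorname{rank}C=k<n$. Let $A$ consist of $C$ stacked on $\epsilon I_n$. The first coordinate of $\xi_J$ is

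$$\det C_J\,/\det(C_J^TC_J+\epsilon^2I)^{1/2}.$$

If $C_J$ is singular, $\xi_J$ is orthogonal to the first coordinate axis. Otherwise $\sigma_k(C_J)\ge\|C\|_F^{1-k}$, and the angle between $\xi_J$ and that axis has squared sine at most $k\epsilon^2\|C\|_F^{2k-2}$. A rational $\epsilon$ of polynomial length makes this angle at most $\delta/2$.

If no $C_J$ is singular, then $\theta_k\le\delta$ and $\Omega_k^c\le\delta$. Otherwise some singular $C_J$ is adjacent to a nonsingular one. Then $\theta_k\ge\pi/2-\delta/2$ and $\Omega_k^c\ge1-\delta$. □

## 4. Row and column scaling

Let $[I|J]$ denote the minor of $A$ with rows $I$ and columns $J$. For adjacent $k$-sets $I,I'$ of rows and adjacent $k$-sets $J,J'$ of columns, put

$$p=[I|J]\,[I'|J'],\qquad q=[I|J']\,[I'|J].$$

The Desnanot–Jacobi identity states that

$$p-q=\pm\,[I\cap I'\,|\,J\cap J']\ [I\cup I'\,|\,J\cup J'], \tag{9}$$

where the empty minor equals 1. Define

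$$\nu_k(A)=\max\frac{|p-q|}{|p|+|q|}. \tag{10}$$

The maximum is over all such $I,I',J,J'$. Both $0/0$ and an empty maximum are read as 0.

**Theorem 4.1.** *For every real matrix $A$ and every $k\ge1$,*

$$\frac{2\,\Omega_k(A)}{1+\Omega_k(A)^2}=\nu_k(A). \tag{11}$$

*As a special case, if $k<\min(m,n)$ and all $k\times k$ minors are positive, then*

$$\Omega_k(A)=\tanh(\Delta_k/4),\qquad\Delta_k=\max\log(p/q), \tag{12}$$

*with the maximum taken over adjacent pairs only.*

The quantity $\nu_k$ has a computational meaning. After $k-1$ steps of Gaussian elimination, the entries of the Schur complement are $k\times k$ minors divided by a common pivot minor. Step $k$ then performs subtractions $\alpha-\beta$, and $\nu_k$ is the largest value of $|\alpha-\beta|/(|\alpha|+|\beta|)$ over all entries and all pivot sequences. Thus *a wide gap at $k$ survives every scaling precisely when step $k$ of Gaussian elimination always suffers severe cancellation.*

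The proof needs one fact about signs.

**Lemma 4.2.** *If $\nu_k(A)<1$, there are functions $\chi,\chi'$ with values in $\{0,\pm1\}$ such that $\operatorname{sgn}[I|J]=\chi(I)\chi'(J)$ for all $k$-sets $I,J$.*

*Proof.* The hypothesis says that $\operatorname{sgn}p=\operatorname{sgn}q$ for all adjacent pairs. Put $s_I(J)=\operatorname{sgn}[I|J]$, which vanishes identically if the rows $I$ are dependent. By the Steinitz exchange lemma, any two independent $k$-sets of vectors are joined by a chain of adjacent independent sets. So it suffices to show that $s_{I'}=\pm s_I$ for adjacent independent row sets $I,I'$.

First, some $J_0$ has $s_I(J_0)s_{I'}(J_0)\ne0$. This is clear if the two sets of rows span the same space. Otherwise the rows $I\cup I'$ have rank $k+1$. Choose a $(k-1)$-set $K$ with $[I\cap I'|K]\ne0$, and extend it by indices $j,j'$ so that $[I\cup I'|K\cup\{j,j'\}]\ne0$. For $J=K\cup\{j\}$ and $J'=K\cup\{j'\}$, identity (9) gives $p\ne q$. Since $p$ and $q$ have the same sign, both are nonzero, and we take $J_0=J$.

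Let $\varepsilon=s_I(J_0)s_{I'}(J_0)$. Suppose $s_{I'}(J)=\varepsilon s_I(J)\ne0$ and $J'$ is adjacent to $J$. Then $\operatorname{sgn}p=\operatorname{sgn}q$ gives $s_{I'}(J')=\varepsilon s_I(J')$. By the exchange lemma, $s_{I'}=\varepsilon s_I$ on the whole support of $s_I$. By symmetry the same holds on the support of $s_{I'}$. □

*Proof of Theorem 4.1.* Write $f(\omega)=2\omega/(1+\omega^2)$, an increasing function on $[0,1]$.

Consider first a nonsingular $2\times2$ matrix $C$, with $k=1$. We may take $\det D_1=\det D_2=1$, and then

$$f\big(\omega_1(D_1CD_2)\big)=\frac{2|\det C|}{\|D_1CD_2\|_F^2}=\frac{2|\det C|}{\alpha c_{11}^2+\alpha^{-1}c_{22}^2+\beta c_{12}^2+\beta^{-1}c_{21}^2},$$

where $\alpha,\beta>0$ can be chosen independently. The infimum of the denominator is $2|c_{11}c_{22}|+2|c_{12}c_{21}|$, so (11) holds for $C$.

Next let $B$ be square of order $k+1$. If $B$ is singular, both sides of (11) vanish, by (9). If it is nonsingular, then (5) and the cofactor formula give

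$$\Omega_k(B)=\Omega_1(B^{-1}),\qquad\nu_k(B)=\nu_1(B^{-1}). \tag{13}$$

Now pass from $A$ to the submatrix $B$ with rows $I\cup I'$ and columns $J\cup J'$, and then to a $2\times2$ submatrix of $B^{-1}$. This shows that $f(\Omega_k(A))\ge\nu_k(A)$, which proves (11) when $\nu_k(A)=1$.

Assume $\nu_k(A)<1$ and $\operatorname{rank}A>k$; if the rank is smaller, both sides of (11) vanish. By the Cauchy–Binet formula and Lemma 4.2,

$$\det(A_J^TD_1^2A_{J'})=\sum_I\Big(\prod_{i\in I}(D_1)_{ii}^2\Big)[I|J]\,[I|J']$$

has the sign $\chi'(J)\chi'(J')$. Hence $D_1A$ has no negative triangle. Let $J,J'$ be adjacent sets that attain the angle $\theta_k$ of $D_1A$. Theorem 3.1, applied to $D_1A$ and to $D_1A_{J\cup J'}$, gives

$$\omega_k(D_1AD_2)\le\tan(\theta_k/2)\le\Omega_k^c(D_1A_{J\cup J'})\le\Omega_k(A_{J\cup J'}).$$

So $\Omega_k(A)$ equals $\Omega_k$ of some submatrix with $k+1$ columns. The transpose of this submatrix also has $\nu_k<1$. Repeating the argument, we find $\Omega_k(A)=\Omega_k(B)$ for a square submatrix $B$ of order $k+1$, which is nonsingular because $\Omega_k(A)>0$.

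By (13), $\nu_1(B^{-1})<1$. The same reduction with $k=1$ gives a $2\times2$ submatrix $C$ of $B^{-1}$ with $\Omega_1(B^{-1})=\Omega_1(C)$. Therefore

$$f(\Omega_k(A))=\nu_1(C)\le\nu_1(B^{-1})=\nu_k(B)\le\nu_k(A),$$

and (11) follows. If all $k\times k$ minors are positive, then $\nu_k=\tanh(\Delta_k/2)=f(\tanh(\Delta_k/4))$, which gives (12). □

## 5. TSVD and regularization under scaling

With observation weights $D_1$ and a diagonal regularization matrix $D_2^{-1}$, the regularized problem is

$$\min\ \big\{\|D_1(b-Ax)\|^2+\lambda^2\|D_2^{-1}x\|^2\big\}.$$

This is a standard-form problem for $B=D_1AD_2$. As in [7], let $B_\lambda^I=(B^TB+\lambda^2I)^{-1}B^T$, and let $B_k^+$ be the pseudoinverse of a $k$-term TSVD of $B$. The quantity

$$d(B)=\min_{\lambda>0}\|B(B_\lambda^I-B_k^+)\|$$

is the largest difference between the residuals of the two methods, over weighted right-hand sides of unit norm, when $\lambda$ is chosen optimally.

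**Theorem 5.1.** *Let $\operatorname{rank}A>k$. Then*

$$\sup_Dd(AD)=\frac{\Omega_k^c}{1+\Omega_k^c},\qquad\sup_{D_1,D_2}d(D_1AD_2)=\frac{\Omega_k}{1+\Omega_k},$$

*with $\Omega_k^c$ and $\Omega_k$ given by (8) and (11). If $\theta_k<\pi/3$, the first supremum is $1/(1+\cot(\theta_k/2))$. If all $k\times k$ minors are positive, the second is $\frac12(1-e^{-\Delta_k/2})$.*

*Proof.* In terms of the singular values of $B$,

$$\|B(B_\lambda^I-B_k^+)\|=\max\Big\{\frac{\lambda^2}{\sigma_k^2+\lambda^2},\ \frac{\sigma_{k+1}^2}{\sigma_{k+1}^2+\lambda^2}\Big\}.$$

The minimum is $\omega_k/(1+\omega_k)$, attained at $\lambda^2=\sigma_k\sigma_{k+1}$; this is Eq. (34) of [7]. It increases with $\omega_k$, so Theorems 3.1 and 4.1 and Corollary 3.2 apply. □

In the sense of $d$, then, the TSVD can replace regularization for *all* choices of units for the unknowns if and only if $\theta_k$ is small. This also links the TSVD to the column selection approach of Golub, Klema and Stewart [6]. The condition is that exchanging one column in an independent set of $k$ columns for another, keeping independence, never changes the span by much.

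## 6. Matrices from integral equations

Discretizing a kernel $K(s,t)$ with nodes $s_i,t_j$ and positive quadrature weights gives a matrix $D_1AD_2$ with $a_{ij}=K(s_i,t_j)$. So $\Omega_k(A)$ is the best bound on $\omega_k$ that holds for all weights. Let the $s_i$ be distinct, with extreme values $s_-<s_+$, and likewise for the $t_j$.

**Theorem 6.1.** *Let $1\le k<\min(m,n)$.*

*(a) If $K(s,t)=1/(s+t)$ and the nodes are positive, then $\Omega_k=\tanh(\Delta/4)$, where*

$$\Delta=\log\frac{(s_-+t_+)(s_++t_-)}{(s_-+t_-)(s_++t_+)} .$$

*(b) If $K(s,t)$ is $e^{st}$, $e^{-st}$ or $e^{-(s-t)^2/2}$, and $c=(s_+-s_-)(t_+-t_-)$, then*

$$\tanh\frac{c/4}{1+(k-1)e^{c}}\ \le\ \Omega_k\ \le\ \tanh\frac{c/4}{1+(k-1)e^{-c}}\ \le\ \tanh\frac c4 . \tag{14}$$

*Proof.* Order the nodes increasingly. Let $x,x'$ be the two nodes in which $I$ and $I'$ differ, and let $y,y'$ be those in which $J$ and $J'$ differ.

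(a) By Cauchy's determinant formula, all minors are positive and

$$\frac pq=\frac{(x+y')(x'+y)}{(x+y)(x'+y')},\qquad\text{so}\qquad \log\frac pq=\int_x^{x'}\!\!\int_y^{y'}\frac{dt\,ds}{(s+t)^2}.$$

This is largest at the extreme nodes, and (12) applies.

(b) The three kernels differ only by scalings and a reflection of $t$, so take $K=e^{st}$. For $s,t\in\mathbb R^r$ let

$$F_r(s;t)=\frac{\det[e^{s_it_j}]}{V(s)V(t)},\qquad F_0=1,$$

where $V$ is the Vandermonde product. This function is entire and symmetric in each group of variables. It is positive for all real arguments, including coinciding ones, because $e^{st}$ is extended totally positive [9]. The Vandermonde factors cancel in $p/q$, so

$$\log\frac pq=\int_x^{x'}\!\!\int_y^{y'}h_{kk}\,dt_k\,ds_k,\qquad h_{ij}=\frac{\partial^2\log F_k}{\partial s_i\,\partial t_j}, \tag{15}$$

with the common nodes held fixed. Identity (9), divided by the Vandermonde factors, gives in the limit $x'\to x$, $y'\to y$

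$$h_{ij}=\frac{F_{k-1}(s\setminus s_i;\,t\setminus t_j)\ F_{k+1}(s,s_i;\,t,t_j)}{F_k(s;t)^2}>0. \tag{16}$$

Adding $\tau$ to every $s_i$ multiplies $F_k$ by $e^{\tau\sum t_j}$. Hence $\sum_ih_{ij}=1$.

By (16), for every $r$ the derivative $\partial\log F_r/\partial s_i$ increases in each $t_j$. It equals $\tau$ when all $t_j=\tau$, because $F_r(s;\tau,\dots,\tau)$ is a constant times $e^{\tau\sum s_i}$. So it lies in $[t_-,t_+]$ whenever all $t_j$ do.

By (16) again, $\log(h_{ij}/h_{lj})$ is the integral from $s_l$ to $s_i$ of the difference of two such derivatives, one of $\log F_{k+1}$ and one of $\log F_{k-1}$. Thus $|\log(h_{ij}/h_{lj})|\le c$. Together with $\sum_ih_{ij}=1$, this yields

$$\frac1{1+(k-1)e^c}\le h_{ij}\le\frac1{1+(k-1)e^{-c}} .$$

Insert this into (15), choosing the extreme nodes for the lower bound, and apply (12). □

The upper bound in (a) also follows from the displacement rank bounds of Beckermann and Townsend [2], which gives an independent check of Theorem 4.1. Part (a) shows that it is sharp for every $k$. If $k$ row nodes and $k$ column nodes cluster at each end of their ranges, Cauchy's formula gives $\Delta_k^*\to k^2\Delta$. The compound matrix bound (3) then tends to $\tanh(k^2\Delta/4)$, while the true value is $\tanh(\Delta/4)$.

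The Laplace transform and image restoration are listed in [7] as sources of ill-determined numerical rank. By (b), for Laplace and Gaussian kernels on fixed bounded intervals, $\omega_k=O(1/k)$ uniformly over all nodes and positive weights. This order cannot be improved.

## 7. Conclusion

For a real matrix, the extent to which a numerical rank can be blurred by scaling is determined exactly by exchanges of single rows and columns. Under column scaling it is governed by the angle $\theta_k$ and a sign condition. Under row and column scaling it is governed by the cancellation $\nu_k$ in step $k$ of Gaussian elimination. When these quantities are small, the agreement between the TSVD and regularization found in [7] holds for every scaling of the corresponding kind. The proofs use real singular vectors in an essential way, and we make no claim for complex matrices or for eigenvalues of nonsymmetric matrices.

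## Appendix: Proof of Theorem 3.1

Let $R_k(A)$ denote the right-hand side of (8), and let $G=A^TA$. The lower bound comes from two or three suitably projected columns. The upper bound is a maximum principle: apart from such small configurations, the supremum can always be approached by degenerate scalings.

**Step 1: Deletion and projection.** Clearly $R_k(A_S)\le R_k(A)$. Let $S_0$ be an independent set of $r<k$ columns, and let $B$ consist of the other columns projected onto the orthogonal complement of their span. If the columns $S_0$ are listed first, the Schur determinant formula gives

$$\det(A_{S_0\cup J}^TA_{S_0\cup J'})=\det(A_{S_0}^TA_{S_0})\,\det(B_J^TB_{J'})$$

for all $(k-r)$-sets $J,J'$ disjoint from $S_0$. So the numbers $\gamma(J,J')$ of $B$ are the numbers $\gamma(S_0\cup J,S_0\cup J')$ of $A$. In particular $R_{k-r}(B)\le R_k(A)$.

**Step 2: Small cases.**

(a) If $\operatorname{rank}A\le k$, all vectors $\xi_J$ agree up to sign, and $\Omega_k^c=R_k=0$.

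(b) Let $n=2$, $k=1$, and let the columns $a_1,a_2$ be independent. Then

$$\frac{2\omega_1(AD)}{1+\omega_1(AD)^2}=\frac{2d_1d_2\|a_1\|\|a_2\|\sin\theta_1}{d_1^2\|a_1\|^2+d_2^2\|a_2\|^2}.$$

The maximum is $\sin\theta_1$, so $\Omega_1^c=\tan(\theta_1/2)$.

(c) Let $n=3$ and $\operatorname{rank}A>k$. We claim that *a negative triangle implies $\Omega_k^c=1$, and that $\omega_k(AD)=1$ for some $D$ implies $R_k=1$.*

Take $k=1$ first. If $g_{12}g_{23}g_{31}<0$, there is a real vector $z$ with $g_{ij}=-z_iz_j$ for $i\ne j$. Then $G+zz^T=D^{-2}$ for some $D$, and $DGD=I-Dzz^TD$ has a double largest eigenvalue.

Conversely, if $\omega_1(AD)=1$, then $DGD=\mu I-zz^T$ for some $\mu>0$ and some $z$. If no $z_i$ vanishes, we have a negative triangle. If $z_i=0$, column $i$ is nonzero and orthogonal to the other two, which are not both zero. Then $\theta_1=\pi/2$. In both cases $R_1=1$.

For $k=2$, the matrix $(A^+)^T$ has Gram matrix $G^{-1}$, and the cofactor formula gives $R_2(A)=R_1((A^+)^T)$. The reciprocity behind (5) reduces the claim to the case $k=1$.

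**Step 3: The lower bound.** Given two adjacent independent sets, project out their $k-1$ common columns and keep the two that differ. By (6), Step 1 and Steps 2(a,b), $\Omega_k^c(A)\ge\tan(\theta_k/2)$.

Three pairwise adjacent $k$-sets have $k-1$ or $k-2$ indices in common, and in both cases their union contains exactly three further indices. For a negative triangle, project out the common columns and keep these three. Then (6), Step 1 and Steps 2(a,c) give $\Omega_k^c(A)=1$. Hence $\Omega_k^c\ge R_k$ always.

**Step 4: A minimal counterexample.** Suppose $\Omega:=\Omega_k^c(A)>R_k(A)$, with $n$ as small as possible over all $A$ and $k$. By Step 2, $\operatorname{rank}A>k$ and $n\ge3$.

Any two columns of $A$ are independent. Indeed, if one column were a multiple of another, it could be absorbed into the weight of the other in $AD^2A^T$. Then $\Omega$ would equal $\Omega_k^c$ of a matrix with fewer columns, contrary to minimality and Step 1.

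Take any sequence of scalings with $\omega_k(AD)\to\Omega$. If $\max d_i/\min d_i$ were unbounded, a subsequence would satisfy the hypothesis of Lemma 2.1 for a fixed partition $S,T$. That lemma, minimality and Step 1 would then give $\Omega\le R_k(A)$. So the ratio is bounded along every such sequence, and

$$Z=\{D:\ \sigma_k(AD)=1,\ \sigma_{k+1}(AD)=\Omega\}$$

is a nonempty compact set of positive diagonal matrices.

**Step 5: The case $\Omega<1$.** Choose $D\in Z$ with maximal trace. Let $M=DGD$ have eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$ and orthonormal eigenvectors $v_1,\dots,v_n$. For a real diagonal matrix $H$, let

$$M(t)=e^{tH/2}Me^{tH/2}.$$

This is again a scaling of $G$, so $\mu_{k+1}(t)/\mu_k(t)$ is maximal at $t=0$.

We use standard perturbation theory for symmetric matrices [10, Ch. II]. The branches issuing from a positive eigenvalue of $M$ have logarithmic derivatives equal to the eigenvalues of $H$ compressed to the eigenspace. Since $\mu_k>\mu_{k+1}$, the eigenvalue $\mu_k(t)$ is the lowest branch of its group, and $\mu_{k+1}(t)$ is the highest of its group. Maximality therefore gives

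$$w^THw\le u^THu$$

for all unit eigenvectors $u$ of $\mu_k$ and $w$ of $\mu_{k+1}$. Taking $H=\pm e_ie_i^T$, we obtain

$$u_i^2=w_i^2\qquad(i=1,\dots,n). \tag{A1}$$

If one of the two eigenspaces had dimension at least 2, then for each $i$ it would contain a unit vector with $i$th entry zero. By (A1), every vector in the other eigenspace would vanish. So both eigenvalues are simple, and we may take $u=v_k$ and $w=v_{k+1}$.

Suppose $u_i=w_i=0$ for some $i$. With $H=e_ie_i^T$, both vectors remain eigenvectors of $M(t)$ with unchanged eigenvalues. Then $De^{tH/2}\in Z$ for small $t>0$, contrary to the maximality of the trace. Hence $w_i/u_i=\pm1$ for every $i$.

Since $n\ge3$, two indices $i\ne j$ give the same sign. Replacing $w$ by $-w$ if necessary, we have $w_i=u_i$ and $w_j=u_j$. Put

$$H=u_i^{-2}e_ie_i^T-u_j^{-2}e_je_j^T,\qquad y=Hu=Hw=e_i/u_i-e_j/u_j .$$

Then $y$ is orthogonal to $u$ and $w$, so $\mu_k'(0)=\mu_{k+1}'(0)=0$.

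We have $M'(0)=\frac12(HM+MH)$ and $M''(0)=\frac14(H^2M+2HMH+MH^2)$. For a simple positive eigenvalue $\mu_a$, the second-order formula

$$\mu_a''=v_a^TM''v_a+2\sum_{l\ne a}\frac{(v_l^TM'v_a)^2}{\mu_a-\mu_l}$$

then gives

$$(\log\mu_a)''(0)=\sum_{l\ne a}\frac{\mu_a+\mu_l}{\mu_a-\mu_l}\,(v_l^THv_a)^2 .$$

Subtract the case $a=k$ from the case $a=k+1$:

$$\Big(\log\frac{\mu_{k+1}}{\mu_k}\Big)''(0)=\sum_{l\ne k,k+1}\frac{2\mu_l\,(\mu_k-\mu_{k+1})}{(\mu_k-\mu_l)(\mu_{k+1}-\mu_l)}\,(v_l^Ty)^2 . \tag{A2}$$

Every denominator is positive, since no $\mu_l$ in the sum lies in $[\mu_{k+1},\mu_k]$. Columns $i$ and $j$ are independent, so $My\ne0$. Hence $v_l^Ty\ne0$ for some $l\ne k,k+1$ with $\mu_l>0$. So (A2) is positive, and $t=0$ is a strict local minimum of $\mu_{k+1}/\mu_k$. This is a contradiction.

**Step 6: The case $\Omega=1$.** Since $Z$ is nonempty and $R_k(A)<1$, Step 2(c) shows that $n\ge4$. Use the coordinates $x_i=d_i^{-2}$ on $Z$, and let $\eta_1\ge\dots\ge\eta_n$ be the eigenvalues of $Q=G-\operatorname{diag}(x)$. By Sylvester's law of inertia,

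$$Z=\{x>0:\ \eta_k=\eta_{k+1}=0\}.$$

Choose $x\in Z$ with $x_1$ maximal. Subject to this, choose $x_2$ minimal, then $x_3$ minimal, then $x_4$ minimal.

Changing one $x_i$ is a rank-one modification of $Q$, under which the eigenvalues interlace. If $\eta_{k+2}=0$, we could therefore increase $x_1$ and remain in $Z$. If $\eta_{k-1}=0$, we could decrease $x_2$ slightly and remain in $Z$. So the null space of $Q$ has dimension exactly 2.

Let $Y\in\mathbb R^{n\times2}$ be an orthonormal basis of this null space, with rows $y_i^T$, and let $X$ be an orthonormal basis of its complement. For small $E=\operatorname{diag}(\epsilon)$, taking a Schur complement shows that $x+\epsilon\in Z$ if and only if the symmetric $2\times2$ matrix

$$\Phi(\epsilon)=Y^TEY+Y^TEX\,\big(X^T(Q-E)X\big)^{-1}X^TEY$$

vanishes. We have $\Phi(0)=0$ and $\partial\Phi/\partial\epsilon_i(0)=y_iy_i^T$. There are three possibilities.

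1. *The vectors $y_2,y_3,y_4$ are pairwise independent.* Then the matrices $y_iy_i^T$, $i=2,3,4$, form a basis of the symmetric $2\times2$ matrices. By the implicit function theorem, we can increase $x_1$ and adjust $x_2,x_3,x_4$ so as to remain in $Z$.

2. *Some $y_i$ with $2\le i\le4$ is zero.* Then $EY=0$ when only $\epsilon_i$ is nonzero. So $x_i$ alone can be decreased within $Z$.

3. *Two nonzero vectors $y_i,y_j$ with $2\le i<j\le4$ are parallel.* Rotate $Y$ so that both have second entry zero. When $\epsilon$ is supported on $\{i,j\}$, the second column of $EY$ vanishes, so only $\Phi_{11}$ can be nonzero. Since $\partial\Phi_{11}/\partial\epsilon_j(0)\ne0$, we can decrease $x_i$ and adjust $x_j$ so as to remain in $Z$.

Each possibility contradicts the choice of $x$. Hence no counterexample exists, and $\Omega_k^c=R_k$. □
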